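\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\triangle^N}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\bm{\ell}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\uL}{\underline{L}}
\newcommand{\uT}{\underline{T}}
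\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\supp}{supp}

\title{Ties limit the regret bound of every convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly proper loss controls all downstream tasks at once, through the distance between the true and estimated probability vectors.
Bao and Takatsu showed that this route is limited to the $1/2$-order.
A convex loss tailored to a single task, by contrast, can have a linear regret bound.
How much does tailoring gain when there are many labels?
We prove lower bounds for all convex losses, in any dimension, and all continuous proper losses, with any deterministic decoder and with the Bayes risk normalized to at most one.
First, on a random task with $N$ labels and $N^{1-\delta}$ actions, no such loss beats the log loss and Pinsker's inequality by more than a factor $O(1/\delta)$, at task regrets from a constant down to a negative power of $N$.
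Every order above $1/2$ costs a power of $N$.
Second, we determine the attainable bounds for $N$-class classification exactly: a convex function $\phi$ is attainable if and only if $\sum_{k<N}\phi(1/k)\le1$.
The best constant in a linear bound is thus the harmonic number $H_{N-1}$, whereas the standard consistent hinge losses give $N-1$.
Third, over all tasks with $N$ labels, the worst-case constant in a linear bound is of order $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A \emph{surrogate regret bound} converts the suboptimality $R$ of a prediction under the training loss into its suboptimality $\Reg$ in the task of interest \cite{BJM,Steinwart}.
For proper losses, Bao and Takatsu \cite{BT} obtain such bounds for many tasks simultaneously.
They bound the $p$-norm error of the estimated probability vector by $R$, using the midpoint Jensen gap of the Bayes risk, and then bound $\Reg$ by the $p$-norm.
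They also show, for a broad class of losses, that the first step cannot be faster than the $1/2$-order.
Two of their remarks suggest room for improvement: a direct analysis of one task may do better than the $p$-norm \cite[\S4.3]{BT}, and some convex losses avoid the square root altogether \cite[\S5.3]{BT}.
How far can a loss designed for one task improve on the bound that serves all tasks?

As $R\downarrow0$, the answer is known.
Consistent polyhedral losses have linear bounds \cite{FW}, and so do certain smooth convex losses \cite{Cao,MZ}.
Square-root lower bounds hold only under curvature and smoothness assumptions that exclude these losses \cite{FW,MMZ}.
However, the constants in the linear bounds grow with the size of the task, and a linear bound with a large constant is worse than a square-root bound except at very small regrets.
Such constants have been studied for particular losses \cite{Osokin,NBR,DKR,TZ,BCC}.
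The lower bounds for general convex losses in \cite{RA} concern the dimension of the prediction, not its regret.
We know of no earlier bound on these constants that holds for all convex losses.

In this article, we prove such bounds.
We fix the scale of a loss by requiring its Bayes risk to be at most one, and write a regret bound as
\begin{equation}
\label{eq:intro}
\phi(\Reg)\le R,
\end{equation}
so that a larger $\phi$ is better.
For every task with $N$ labels, the log loss attains $\phi(\eps)=\eps^2/(2\ln N)$ through the $1$-norm.
Our first result is that this is optimal up to a constant factor for a \emph{single} random task with $n=\lfloor N^{1-\delta}\rfloor$ actions, for fixed $\delta\in(0,1)$ and all $\sqrt{(\ln N)/n}\le\eps\le1/32$ (Theorem~\ref{thm:random}).
The competing loss may depend on the task, and may be polyhedral.
Our second result shows that multiclass classification behaves quite differently.
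There, the attainable convex functions $\phi$ are exactly those with
\[
\phi(1)+\phi\Bigl(\frac12\Bigr)+\dots+\phi\Bigl(\frac1{N-1}\Bigr)\le1
\]
(Theorem~\ref{thm:multi}).
Hence every order below $1$ is attainable with a constant independent of $N$, and the linear order costs exactly $H_{N-1}=\sum_{k<N}1/k$.
Our third result gives tasks on which the linear order costs at least $N/4$ (Theorem~\ref{thm:linear}).

All three lower bounds come from one inequality.
Bao and Takatsu use two-point Jensen gaps to guarantee a regret bound.
We show that $k$-point Jensen gaps, taken where $k$ actions are tied, limit every regret bound.

\subsection{Organization}
\begin{itemize}
\item \S\ref{sec:background}: We define tasks, admissible losses and attainable bounds, and recall two bounds available for every task.
\item \S\ref{sec:ties}: Theorem~\ref{thm:tie} bounds $\phi$ by the Jensen gap at a tie.
\item \S\ref{sec:order}: Summing these gaps along a sequence of ties gives the $1/2$-order lower bound for a single task (Theorem~\ref{thm:random}).
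\item \S\ref{sec:multi}: Theorem~\ref{thm:multi} characterizes the attainable bounds for multiclass classification and gives losses that attain them.
\item \S\ref{sec:linear}: Theorem~\ref{thm:linear} determines the order of the worst-case linear constant.
\item \S\ref{sec:examples}: Two explicit hard tasks are presented.
\end{itemize}

\section{Background}
\label{sec:background}
This section fixes the setting and the baselines against which our results are measured.

\subsection{Notation}
Let $N\ge2$ and $[N]=\{1,\dots,N\}$.
We write $\simplex$ for the set of probability vectors on $[N]$, and $\supp(\q)$ for the support of $\q$.
The standard basis vectors are $\eb_i$, the all-ones vector is $\one$, the indicator vector of a set $S$ is $\one_S$, and $\delta_{ij}$ is the Kronecker delta.
Inequalities between vectors are coordinatewise, and $0\cdot\infty=0$.

We use the \emph{KKM lemma} \cite{KKM} in the following form.
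If $F_1,\dots,F_k\subseteq\triangle^k$ are closed, and every $\lam\in\triangle^k$ lies in some $F_j$ with $\lambda_j>0$, then $\bigcap_jF_j\ne\emptyset$.

\subsection{Tasks, losses, and regret bounds}
A \emph{task} with $N$ labels and $n$ actions is a matrix $\Tb\in[0,1]^{N\times n}$, whose column $\tb_a$ lists the costs of action $a$.
The \emph{risk} of $a$ at $\q\in\simplex$ is $\ip{\q}{\tb_a}$, and we set
\[
\uT(\q)=\min_{a\in[n]}\ip{\q}{\tb_a},\qquad \Reg(\q,a)=\ip{\q}{\tb_a}-\uT(\q).
\]
An action with zero regret at $\q$ is \emph{optimal} at $\q$.
A \emph{loss} is a map $\lb:\mathcal U\to[0,\infty]^N$ on a set $\mathcal U$ of predictions.
Its conditional risk, Bayes risk and surrogate regret are
\[
L(\q,\ub)=\ip{\q}{\lb(\ub)},\qquad \uL(\q)=\inf_{\ub\in\mathcal U}L(\q,\ub),\qquad R(\q,\ub)=L(\q,\ub)-\uL(\q).
\]
The Bayes risk is nonnegative and concave.

\begin{definition}[Admissible losses]
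A loss is \emph{admissible} if $\uL\le1$ on $\simplex$ and one of the following holds.
\begin{enumerate}
\item[(A1)] $\mathcal U$ is a convex subset of a real vector space, and each $\ell_y$ is convex.
\item[(A2)] $\mathcal U=\simplex$, the map $\lb:\simplex\to[0,\infty]^N$ is continuous, and $\lb$ is proper, that is, $R(\q,\q)=0$ for all $\q$.
\end{enumerate}
\end{definition}
Some normalization is necessary, since rescaling $\lb$ rescales $R$.
Ours allows unbounded losses.
It holds as soon as one prediction has loss at most one on every label.

\begin{definition}[Attainable bounds]
Let $\phi:[0,1]\to[0,\infty)$ be non-decreasing, with $\phi(0)=0$ and $\phi(\eps)>0$ for $\eps>0$.
We call $\phi$ \emph{attainable} for a task if there are an admissible loss and a \emph{decoder} $d:\mathcal U\to[n]$ such that
\begin{equation}
\label{eq:bound}
\phi\bigl(\Reg(\q,d(\ub))\bigr)\le R(\q,\ub)\quad\text{for all }\q\in\simplex,\ \ub\in\mathcal U.
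\end{equation}
\end{definition}
Positivity of $\phi$ says that the bound is non-vacuous.
The decoder is an arbitrary map.
We say that $\Reg\le CR^\alpha$ is attainable if $\phi(\eps)=(\eps/C)^{1/\alpha}$ is.
For convex $\phi$, Jensen's inequality extends \eqref{eq:bound} to regrets averaged over an input distribution.
Conversely, a bound for all input distributions contains \eqref{eq:bound} as the case of a single input.

\subsection{Two bounds for every task}
\paragraph*{The $1$-norm bound.}
Take the log loss divided by $\ln N$, and decode an estimate $\hat\q$ to an action optimal at $\hat\q$.
As in \cite[\S4.3]{BT}, the task regret is at most $\|\q-\hat\q\|_1$.
By Pinsker's inequality,
\begin{equation}
\label{eq:pinsker}
\phi(\eps)=\frac{\eps^2}{2\ln N}\quad\text{is attainable.}
\end{equation}

\paragraph*{The linear bound.}
Take $\mathcal U=\triangle^n$ and $\lb(\ub)=\Tb\ub$, so that $R(\q,\ub)=\sum_au_a\Reg(\q,a)$.
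By Carath\'eodory's theorem, $\Tb\ub=\Tb\ub'$ for some $\ub'\in\triangle^n$ with at most $N+1$ nonzero entries.
Decoding to a largest entry of $\ub'$ shows that
\begin{equation}
\label{eq:linear}
\phi(\eps)=\frac{\eps}{\min\{n,N+1\}}\quad\text{is attainable.}
\end{equation}
This rounding argument is used by Cao et al.~\cite{Cao}, who also make the loss smooth.

\section{Regret bounds: Jensen gaps at ties}
\label{sec:ties}
In this section, we prove the inequality behind all our lower bounds.
It concerns a probability vector at which $k$ actions are optimal, written as a mixture of $k$ vectors that each penalize one of these actions.

\begin{definition}[Split tie]
\label{def:tie}
Let $k\ge2$ and $\bar\q=\sum_{i\in[k]}\mu_i\q^i$, where $\q^i\in\simplex$, $\mu_i>0$ and $\sum_i\mu_i=1$.
This decomposition is a \emph{split tie} with \emph{margins} $\eps_1,\dots,\eps_k>0$ if exactly $k$ actions $a_1,\dots,a_k$ are optimal at $\bar\q$, and there are numbers $c_i$ with
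\[
\ip{\q^i}{\tb_{a_j}}=c_i+\eps_i\delta_{ij}\quad\text{for }i,j\in[k].
\]
\end{definition}

\begin{theorem}[Tie inequality]
\label{thm:tie}
If an admissible loss attains $\phi$, then every split tie satisfies
\[
\sum_{i\in[k]}\mu_i\phi(\eps_i)\le\uL(\bar\q)-\sum_{i\in[k]}\mu_i\uL(\q^i).
\]
\end{theorem}

A prediction that is optimal at $\bar\q$ is decoded to just one $a_i$, which accounts for one term on the left.
To obtain all $k$ terms, we find a nearly optimal prediction at which all $k$ regions of the decoder meet.
This needs predictions that vary continuously with $\q$, in the following weak sense.
The lemma is proven in Appendix~\ref{sec:proofs}, and it is our only use of (A1) and (A2).

\begin{lemma}
\label{lem:selection}
Let $\lb$ be admissible, let $\mathcal K\subseteq\simplex$ be a compact set whose elements all have the same support $I$, and let $\eta>0$.
There are a map $\ub:\mathcal K\to\mathcal U$ and a continuous map $\gb:\mathcal K\to[0,\infty)^N$ such that
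\[
L(\p,\ub(\q))\le\ip{\p}{\gb(\q)}\quad\text{and}\quad\ip{\q}{\gb(\q)}\le\uL(\q)+\eta
\]
for all $\q\in\mathcal K$ and all $\p\in\simplex$ with $\supp(\p)\subseteq I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
Put $\mu_*=\min_i\mu_i$ and $\eps_*=\min_i\eps_i$.
For $0<\tau<\mu_*$ and $\lam\in\triangle^k$, define
\[
\q_{\lam}=(1+\tau)\bar\q-\tau\sum_{i\in[k]}\lambda_i\q^i.
\]
Since $0\le\q^i\le\bar\q/\mu_*$, we have
\begin{equation}
\label{eq:sandwich}
(1-\tau/\mu_*)\,\bar\q\le\q_{\lam}\le(1+\tau)\,\bar\q.
\end{equation}
Thus $\mathcal K=\{\q_{\lam}\mid\lam\in\triangle^k\}$ is a compact set of probability vectors with support $I=\supp(\bar\q)$, and $I$ contains the support of every $\q^i$.

Take $\tau$ so small that all actions other than $a_1,\dots,a_k$ have positive regret throughout $\mathcal K$.
The risk of $a_j$ at $\q_{\lam}$ is $-\tau\lambda_j\eps_j$ plus a term independent of $j$.
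Hence $\lambda_j=0$ implies $\Reg(\q_{\lam},a_j)\ge\tau\eps_*/k$.
By compactness, there is $\gamma\in(0,1]$ such that, for all $\lam$,
\begin{equation}
\label{eq:sperner}
\Reg(\q_{\lam},a)<\gamma\quad\Longrightarrow\quad a=a_j\text{ for some $j$ with }\lambda_j>0.
\end{equation}

Apply Lemma~\ref{lem:selection} with $0<\eta<\phi(\gamma)$.
Then $R(\q_{\lam},\ub(\q_{\lam}))\le\eta<\phi(\gamma)$, so by \eqref{eq:bound} the action $d(\ub(\q_{\lam}))$ has regret less than $\gamma$ at $\q_{\lam}$.
Let $F_j$ be the closure of $\{\lam\mid d(\ub(\q_{\lam}))=a_j\}$.
By \eqref{eq:sperner} and the KKM lemma, some $\lam^*$ lies in every $F_j$.
Set $\gb^*=\gb(\q_{\lam^*})$.

Definition~\ref{def:tie} gives $\Reg(\q^j,a_j)\ge\eps_j$.
So, whenever $d(\ub(\q_{\lam}))=a_j$,
\[
\ip{\q^j}{\gb(\q_{\lam})}\ge L(\q^j,\ub(\q_{\lam}))\ge\uL(\q^j)+\phi(\eps_j).
\]
Since $\gb$ is continuous, $\ip{\q^j}{\gb^*}\ge\uL(\q^j)+\phi(\eps_j)$ for every $j$.
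Averaging with the weights $\mu_j$ yields
\[
\sum_{j\in[k]}\mu_j\bigl[\uL(\q^j)+\phi(\eps_j)\bigr]\le\ip{\bar\q}{\gb^*}.
\]
Because $\gb^*$ and $\lb$ are nonnegative, \eqref{eq:sandwich} also gives
\[
(1-\tau/\mu_*)\ip{\bar\q}{\gb^*}\le\ip{\q_{\lam^*}}{\gb^*}\le\uL(\q_{\lam^*})+\eta\le(1+\tau)\uL(\bar\q)+\eta.
\]
Combine the last two displays, and let $\eta\downarrow0$ and then $\tau\downarrow0$.
\end{proof}

\begin{remark}
\label{rem:assumptions}
Two features of the setting are essential.
Without (A1) or (A2), take $d(\hat\q)$ optimal at $\hat\q$ and $\lb(\hat\q)=\tb_{d(\hat\q)}$.
This discontinuous proper loss is the task itself, and has $R=\Reg$.
If the decoder may randomize, then $\lb(\ub)=\Tb\ub$ with an action drawn from $\ub$ has $R=\Reg$ in expectation.
Our bounds therefore measure the cost of training with a convex or continuous proper loss and then committing to one action.
\end{remark}

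\section{Lower bounds of regret order for a single task}
\label{sec:order}
We now sum the tie inequality over many ties.
The idea of telescoping Jensen gaps along a martingale is classical \cite{Pisier}.
Our martingale eliminates the tied actions one at a time, like the adversary in the cup game and in the chairman assignment problem \cite{DS,Chairman}.

\subsection{Cubes of risk vectors}
The \emph{risk vector} of $\q$ is $\Tb^\top\q\in\R^n$.
The set of all risk vectors is the convex hull of the rows of $\Tb$.

\begin{definition}[Cube]
A task \emph{contains a $k$-cube of radius $r$} if there is $\z\in\R^n$ with the following two properties.
The set $A$ of coordinates at which $\z$ is smallest has size $k$.
For every $\w$ supported on $A$ with $\|\w\|_\infty\le r$, the vector $\z+\w$ is a risk vector.
\end{definition}

\begin{proposition}[Cube bound]
\label{prop:cube}
If a task contains a $k$-cube of radius $r$ with $k\ge2$, then every attainable $\phi$ satisfies
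\[
\phi(\eps)\le\frac{3\eps}{rk}\quad\text{for }0<\eps\le r.
\]
\end{proposition}
\begin{proof}
Let $m=\lfloor k/2\rfloor\ge k/3$.
Consider the tree whose nodes are the sequences $\sigma$ of at most $m$ distinct elements of $A$.
Let $S_\sigma$ be the set of elements of $A$ not in $\sigma$.
Starting from $\w_\emptyset=0$, define for each non-leaf $\sigma$
\[
\w_{\sigma i}=\w_\sigma+\eps\Bigl(\eb_i-\frac{\one_{S_\sigma}}{|S_\sigma|}\Bigr)\quad\text{for }i\in S_\sigma.
\]
Then $\w_\sigma$ is the average of its children.
Along a branch, each coordinate is increased by $\eps$ at most once, and is decreased by at most $\eps m/(k-m+1)\le\eps$ in total.
Hence $\|\w_\sigma\|_\infty\le\eps$.
The coordinates in $S_\sigma$ have received every decrease and no increase, so they are exactly the smallest coordinates of $\z+\w_\sigma$.

We lift this tree to $\simplex$.
For each leaf $\sigma$, choose $\p_\sigma\in\simplex$ with risk vector $\z+(r/\eps)\w_\sigma$.
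The average $\bar\p$ of the $\p_\sigma$ has risk vector $\z$.
At the leaves, set
\[
\q_\sigma=\Bigl(1-\frac\eps r\Bigr)\bar\p+\frac\eps r\,\p_\sigma,
\]
and at every other node let $\q_\sigma$ be the average of its children.
Then $\q_\emptyset=\bar\p$, and every $\q_\sigma$ has risk vector $\z+\w_\sigma$.
Thus each non-leaf node and its children form a split tie among the actions in $S_\sigma$, with all margins equal to $\eps$.

Summing Theorem~\ref{thm:tie} over the $m$ levels gives $m\phi(\eps)\le\uL(\bar\p)-\mathbb E\,\uL(\q_\sigma)$, where $\sigma$ is a uniformly random leaf.
As $\uL$ is concave and nonnegative, $\uL(\q_\sigma)\ge(1-\eps/r)\uL(\bar\p)$ at every leaf.
Therefore $m\phi(\eps)\le(\eps/r)\uL(\bar\p)\le\eps/r$.
\end{proof}

\subsection{Optimality of the $1$-norm bound}
A random task contains large cubes at many scales simultaneously, which leads to our first main result.

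\begin{theorem}[Lower bound of order]
\label{thm:random}
Let $2\ln N\le n\le N/(300\ln N)^2$ and $\Lambda=\ln(N/n)$.
Draw $\Tb$ uniformly from $\{0,1\}^{N\times n}$.
With probability at least $1-e^{-n}$, both of the following hold.
\begin{enumerate}
\item Every attainable $\phi$ satisfies
\[
\phi(\eps)\le\max\Bigl\{\frac{1920\,\eps^2}{\Lambda},\ \frac{85\,\eps}{\sqrt{n\Lambda}}\Bigr\}\quad\text{for all }0<\eps\le\frac1{32}.
\]
\item If $\Reg\le CR^\alpha$ is attainable with $\alpha\in(0,1]$, then $C\ge\sqrt\Lambda\,n^{\alpha-1/2}/85$.
\end{enumerate}
\end{theorem}

To interpret the theorem, fix $\delta\in(0,1)$ and let $n=\lfloor N^{1-\delta}\rfloor$ with $N$ large.
Together with \eqref{eq:pinsker}, the first assertion gives
\[
\frac{\eps^2}{2\ln N}\le\sup_{\phi\text{ attainable}}\phi(\eps)\le\frac{1920}{\delta}\cdot\frac{\eps^2}{\ln N}
\quad\text{for }\sqrt{\frac{\ln N}{n}}\le\eps\le\frac1{32}.
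\]
The supremum lets the loss depend on both the task and $\eps$, while the left-hand side is attained by the log loss, which depends on neither.
The second assertion says that any order above $1/2$ costs a power of $N$.

The proof uses the following fact about random polytopes.
Results of this type are due to Giannopoulos and Hartzoulaki \cite{GH} and Litvak et al.~\cite{LPRT}.
Appendix~\ref{sec:proofs} gives a short proof of the version we need.

\begin{lemma}
\label{lem:polytope}
Let $D\ge1$ and $\mathcal B=\{\x\in\R^n\mid\|\x\|_\infty\le1/2,\ \|\x\|_2^2\le D\}$.
The convex hull of $N$ independent uniform points of $\{-1,1\}^n$ contains $\mathcal B/4$, except with probability at most $(17\sqrt n)^n\exp(-Ne^{-D}/289)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $D=\Lambda/2$.
The assumptions give $N\ge4\cdot10^4n$ and $1\le D\le n/4$, and also $Ne^{-D}=n\sqrt{N/n}\ge300\,n\ln N$.
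The failure probability in Lemma~\ref{lem:polytope} is therefore at most $(17\sqrt n/N)^n\le e^{-n}$.
Apply the lemma to the rows of $\Tb$, transformed entrywise by $t\mapsto2t-1$.
Outside the failure event, every point of $\frac12\one+\mathcal B/8$ is a risk vector.

Let $r_0=\frac1{16}\sqrt{D/n}\le\frac1{32}$.
Given $0<\eps\le\frac1{32}$, set
\[
r=\max\{\eps,r_0\},\qquad k=\Bigl\lfloor\frac{D}{256r^2}\Bigr\rfloor.
\]
Then $4\le k\le n$ and $k\ge D/(320r^2)$.
Let $\z=\frac12\one-r\one_{[k]}$.
If $\w$ is supported on $[k]$ and $\|\w\|_\infty\le r$, then $\z+\w=\frac12\one+\x/8$ with $\|\x\|_\infty\le16r\le1/2$ and $\|\x\|_2^2\le256r^2k\le D$.
So the task contains a $k$-cube of radius $r$, and Proposition~\ref{prop:cube} gives
\begin{equation}
\label{eq:main}
\phi(\eps)\le\frac{960\,\eps\max\{\eps,r_0\}}{D}.
\end{equation}
Since $60\sqrt2<85$, the first assertion follows.

For the second, \eqref{eq:main} at $\eps=r_0$ reads $(r_0/C)^{1/\alpha}\le15/(4n)$.
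Hence $C\ge\frac4{15}r_0n^\alpha=\sqrt\Lambda\,n^{\alpha-1/2}/(60\sqrt2)$.
\end{proof}

\paragraph*{Comparison: known square-root lower bounds.}
The lower bound of \cite[\S5]{BT} concerns the $p$-norm, so it does not constrain a bound for one task.
Those of \cite{FW,MMZ} concern one task, but come from a second-order expansion of the loss and do not apply to polyhedral losses.
Theorem~\ref{thm:random} applies to every convex loss and also determines the dependence on $N$.
It is consistent with the linear bounds of \cite{FW,Cao,MZ}, since it leaves room for an improvement when $\eps$ is below $\sqrt{(\ln N)/n}$.

\section{Multiclass classification: Exact characterization}
\label{sec:multi}
We turn to the first downstream task of \cite[\S4.3]{BT}.
Here $n=N$ and $\tb_a=\one-\eb_a$, so that $\Reg(\q,a)=\max_bq_b-q_a$.
For this task, the tie inequality loses nothing.

\begin{theorem}[Attainable bounds for classification]
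\label{thm:multi}
For $N$-class classification, every attainable $\phi$ satisfies
\begin{equation}
\label{eq:kraft}
\sum_{k=1}^{N-1}\phi\Bigl(\frac1k\Bigr)\le1.
\end{equation}
Conversely, let $\phi$ be convex on $[0,1]$, zero at $0$ and positive elsewhere, and suppose that \eqref{eq:kraft} holds.
Then $\phi$ is attained by the polyhedral loss on $\R^N$
\begin{equation}
\label{eq:loss}
\ell_y(\ub)=\Omega(\ub)-u_y,\qquad
\Omega(\ub)=\max_{\emptyset\ne S\subseteq[N]}\Biggl\{\frac1{|S|}\sum_{i\in S}u_i+\sum_{k=1}^{|S|-1}\phi\Bigl(\frac1k\Bigr)\Biggr\},
\end{equation}
with any decoder that returns a largest coordinate of $\ub$.
\end{theorem}
\begin{proof}
Write $\bm\pi_S=\one_S/|S|$.
If $|S|=k+1\ge2$, then $\bm\pi_S=\frac1{k+1}\sum_{i\in S}\bm\pi_{S\setminus\{i\}}$ is a split tie among the actions in $S$, with all margins equal to $1/k$.
Let $m_k$ be the average of $\uL(\bm\pi_S)$ over the sets $S$ of size $k$.
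Averaging Theorem~\ref{thm:tie} over $S$ gives $\phi(1/k)\le m_{k+1}-m_k$.
Since $m_1\ge0$ and $m_N\le1$, summing over $k$ proves \eqref{eq:kraft}.

For the converse, put $h_s=\sum_{k<s}\phi(1/k)$.
The loss \eqref{eq:loss} is convex, and the choice $S=\{y\}$ shows that it is nonnegative.
It is admissible because $\ell_y(0)=h_N\le1$ for all $y$.

Fix $\q$ and $\ub$.
Let $a=d(\ub)$, let $b$ maximize $q_b$, and let $\eps=q_b-q_a$.
We may assume $\eps>0$.
The piecewise linear interpolant $\tilde\phi$ of $\phi$ at the nodes $0,\frac1{N-1},\dots,\frac12,1$ is convex, non-decreasing and at least $\phi$.
Let $\beta\ge0$ be the slope of a piece containing $\eps$, and let $\kappa=\beta\eps-\tilde\phi(\eps)$.
By convexity,
\begin{equation}
\label{eq:nodes}
\beta x-\phi(x)\le\kappa\quad\text{at every node }x,
\end{equation}
and in particular $\kappa\ge0$.

Let $\ub'=\ub+\beta(\eb_b-\eb_a)$.
We claim that $\Omega(\ub')\le\Omega(\ub)+\kappa$.
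The term of $S$ in \eqref{eq:loss} can increase only if $b\in S$ and $a\notin S$.
In that case, let $s=|S|\le N-1$.
Since $u_a$ is a largest coordinate, adding $a$ to $S$ does not decrease the average of $\ub$.
Together with \eqref{eq:nodes}, this gives
\[
\ip{\bm\pi_S}{\ub'}+h_s
=\ip{\bm\pi_S}{\ub}+\frac\beta s+h_s
\le\ip{\bm\pi_{S\cup\{a\}}}{\ub}+h_{s+1}+\frac\beta s-\phi\Bigl(\frac1s\Bigr)
\le\Omega(\ub)+\kappa,
\]
which proves the claim.
Consequently,
\[
R(\q,\ub)\ge L(\q,\ub)-L(\q,\ub')=\Omega(\ub)-\Omega(\ub')+\beta\eps\ge\tilde\phi(\eps)\ge\phi(\eps).\qedhere
\]
\end{proof}

For each size of $S$, the maximum in \eqref{eq:loss} is attained by the largest coordinates of $\ub$.
The loss can thus be evaluated by one sort.
Applying the theorem to power functions gives the following.

\begin{corollary}[Optimal constants]
\label{cor:constants}
For $N$-class classification and $s\ge1$, the least $C$ for which $\Reg^s\le CR$ is attainable is $\sum_{k=1}^{N-1}k^{-s}$.
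It equals $H_{N-1}$ for $s=1$, and it increases to the zeta value $\zeta(s)$ as $N\to\infty$ for $s>1$.
\end{corollary}

Between these cases, a fixed multiple of $\eps/\ln^2(e/\eps)$ is attainable for all $N$, but no fixed positive multiple of $\eps/\ln(e/\eps)$ is.

\paragraph*{Comparison: the $2$-norm bound.}
Applied to the normalized Brier score, the argument of \cite[\S4.3]{BT} gives $\Reg^2\le2(1-1/N)R$.
As $N\to\infty$, the best possible improvement at this order is from $2$ to $\pi^2/6$.
The real gain from tailoring is in the order, which can be raised arbitrarily close to $1$ with no dependence on $N$.

\paragraph*{Comparison: hinge losses.}
Replacing $h_s$ by $1-1/s$ in \eqref{eq:loss} gives the loss of Fathony et al.~\cite{Fathony} and Duchi et al.~\cite{DKR}, on which our construction is modeled.
That loss and the hinge loss of Lee et al.~\cite{LLW} have linear bounds \cite{DKR,TZ}, with $C=N-1$ after normalization.
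A better analysis cannot improve this.
Their normalized Bayes risk is $\frac N{N-1}(1-\max_yq_y)$, and Theorem~\ref{thm:tie} at $\bm\pi_{[N]}$ then forces $C\ge N-1$.
The choice $h_s=H_{s-1}/H_{N-1}$ reduces the constant to $H_{N-1}\le1+\ln N$.

\begin{remark}
The smoothing device of \cite{Cao} applies to \eqref{eq:loss}.
For $\eta>0$, replace $\Omega$ by $\min_{\w}\{\Omega(\w)+\|\ub-\w\|_2^2/(2\eta)\}+\eta/2$, which is convex with a Lipschitz gradient.
Completing the square, the new conditional risk is
\[
\min_{\w}\Bigl\{L(\q,\w)+\frac{\|\ub-\w-\eta\q\|_2^2}{2\eta}\Bigr\}+\frac\eta2\bigl(1-\|\q\|_2^2\bigr).
\]
The minimizer $\w$ does not depend on $\q$, and the new regret is at least $R(\q,\w)$.
Decoding $\w$ and renormalizing, we attain $\phi/(1+\eta/2)$ with a smooth convex loss.
\end{remark}

\section{Lower bounds of linear constants}
\label{sec:linear}
By \eqref{eq:linear}, every task has a linear bound with constant $N+1$.
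We show that this is of the right order in the worst case.
As in game theory, call a task \emph{nondegenerate} if at most $|\supp(\q)|$ actions are optimal at each $\q$.
Almost every matrix is nondegenerate.
Indeed, if $k+1$ actions are tied at a vector with support size $k$, then the $k\times k$ matrix of their cost differences on that support is singular.

\begin{theorem}[Worst-case linear constant]
\label{thm:linear}
For a nondegenerate task, let $V_s=\max\{\uT(\q)\mid|\supp(\q)|\le s\}$.
If $\Reg\le CR$ is attainable, then
\[
C\ge(s+1)(V_N-V_s)\quad\text{for every }s\in[N].
\]
In particular, for every $N$ there is a task with $N$ labels that requires $C\ge N/4$.
\end{theorem}
\begin{proof}
Consider the polyhedron
\[
\mathcal Q=\{(\q,z)\in\simplex\times\R\mid z\le\ip{\q}{\tb_a}\text{ for all }a\},
\]
which lies in an affine space of dimension $N$.
At a vertex, at least $N$ of the inequalities $q_y\ge0$ and $z\le\ip{\q}{\tb_a}$ are tight.
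At least one of them belongs to an action, so $z=\uT(\q)$, and we identify the vertex with $\q$.
By nondegeneracy, exactly $N$ inequalities are tight.
Thus their slacks form an affine coordinate system, and exactly $|\supp(\q)|$ actions are optimal.

Let $\bar\q$ be a vertex with optimal actions $a_1,\dots,a_k$, where $k\ge2$.
Increase the slack of $a_i$ while keeping the other $N-1$ slacks at zero.
This traces an edge of $\mathcal Q$, which is bounded because another action stays tight.
The edge ends at a vertex $\q^i$, where the slack of $a_i$ is some $\eps_i>0$.
Set $\gamma=(\sum_i\eps_i^{-1})^{-1}$ and $\mu_i=\gamma/\eps_i$.
All $N$ slacks vanish at the point $\bigl(\sum_i\mu_i\q^i,\ \gamma+\sum_i\mu_i\uT(\q^i)\bigr)$, so this point is $(\bar\q,\uT(\bar\q))$.
Hence $\bar\q=\sum_i\mu_i\q^i$ is a split tie with margins $\eps_i$, and Theorem~\ref{thm:tie} gives
\begin{equation}
\label{eq:gaps}
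\uT(\bar\q)-\sum_i\mu_i\uT(\q^i)=\gamma,\qquad
C\Bigl[\uL(\bar\q)-\sum_i\mu_i\uL(\q^i)\Bigr]\ge k\gamma.
\end{equation}

Now let $G=C\uL-(s+1)\uT$.
The graph of $\uT$ is a union of bounded faces of $\mathcal Q$, and $G$ is concave on each of them.
So $G$ attains its minimum over $\simplex$ at a vertex.
Among the minimizing vertices, choose $\bar\q$ with the largest $2$-norm, and let $k=|\supp(\bar\q)|$.
If $k\ge s+1$, then \eqref{eq:gaps} gives $G(\bar\q)\ge\sum_i\mu_iG(\q^i)$, so every $\q^i$ is a minimizing vertex too.
One of them has a larger $2$-norm than their mixture $\bar\q$, a contradiction.
Thus $k\le s$, and $\min G\ge-(s+1)V_s$.
At a maximizer of $\uT$ we have $G\le C-(s+1)V_N$, which proves the inequality.

Finally, let $s=\lfloor N/2\rfloor$ and consider top-$s$ classification, whose actions are the sets $S$ of $s$ labels, with $\tb_S=\one-\one_S$.
Here $V_s=0$ and $V_N\ge1-s/N$, so $(s+1)(V_N-V_s)>N/4$.
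This strict inequality persists for all nearby matrices in $[0,1]^{N\times n}$, and almost all of them are nondegenerate.
\end{proof}

\section{Examples}
\label{sec:examples}
Proposition~\ref{prop:cube} also applies to explicit tasks, with small constants.

\paragraph*{Precision at one.}
An item carries any subset of $n\ge2$ tags, so that $N=2^n$.
An action names one tag, and costs one if the tag is absent.
The risk vectors fill $[0,1]^n$, so the task contains an $n$-cube of radius $1/2$.
With \eqref{eq:linear}, we obtain
\[
\frac\eps n\le\sup_{\phi\text{ attainable}}\phi(\eps)\le\frac{6\eps}n\quad\text{for }0<\eps\le\frac12.
\]
Thus the dependence on the number of actions in \eqref{eq:linear} is also optimal.
A linear bound for choosing the most likely of $n$ events costs about $\ln n$ when the events are exclusive (Corollary~\ref{cor:constants}), and the order of $n$ when they may overlap.

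\paragraph*{Hadamard tasks.}
Let $\mathbf h_1,\dots,\mathbf h_n\in\{-1,1\}^n$ be orthogonal, and let $\Tb$ have the $N=2n$ rows $(\one\pm\mathbf h_i)/2$.
If $\x=\sum_ic_i\mathbf h_i$, then $\sum_i|c_i|\le\|\x\|_2$.
So every point within Euclidean distance $1/2$ of $\frac12\one$ is a risk vector.
For each $2\le k\le n$, the choice $\z=\frac12\one-r\one_{[k]}$ then gives a $k$-cube of radius $r=1/(4\sqrt k)$.
Every attainable $\phi$ therefore satisfies
\[
\phi(\eps)\le48\,\eps^2\quad\text{for }\eps=\frac1{4\sqrt k},\quad k=2,\dots,n.
\]
This explicit task forces the $1/2$-order down to task regrets of order $N^{-1/2}$.

\section{Conclusion}
We have measured how much a task-specific loss can improve on the norm-based regret bounds of \cite{BT}.
On a random task, the gain is at most a constant factor over a polynomially long range of regrets.
In multiclass classification, the gain is large, and \eqref{eq:kraft} describes it exactly.
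Both conclusions come from the Jensen gaps of the Bayes risk at points where many actions are tied.

One range remains undetermined.
Up to logarithmic factors, our tasks with $N$ labels force the $1/2$-order for $\eps\ge N^{-1/2}$, whereas the linear bound \eqref{eq:linear} overtakes \eqref{eq:pinsker} only for $\eps\le N^{-1}$.
We do not know whether some task with many more actions than labels forces the $1/2$-order in between.

\appendix
\section{Deferred proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Set $g_y=0$ for $y\notin I$.
Under (A2), take $\ub(\q)=\q$ and $g_y(\q)=\ell_y(\q)$ for $y\in I$.
These values are finite because $L(\q,\q)=\uL(\q)\le1$, and both inequalities are immediate.

Assume (A1).
The set $\mathcal K$ lies in the relative interior of a face of $\simplex$, on which the finite concave function $\uL$ is continuous.
For each $\q\in\mathcal K$, some prediction has regret less than $\eta$ at $\q$.
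Its losses are finite on $I$, so its regret is continuous on $\mathcal K$ and stays below $\eta$ near $\q$.
By compactness, there are finitely many such predictions $\ub_1,\dots,\ub_m$ with $\min_iR(\q,\ub_i)<\eta$ on $\mathcal K$.
Let $\chi_i(\q)$ be proportional to $\max\{\eta-R(\q,\ub_i),0\}$, with $\sum_i\chi_i(\q)=1$.
These weights are continuous.
Define
\[
\ub(\q)=\sum_i\chi_i(\q)\ub_i,\qquad g_y(\q)=\sum_i\chi_i(\q)\ell_y(\ub_i)\quad\text{for }y\in I.
\]
Convexity gives $\ell_y(\ub(\q))\le g_y(\q)$ for $y\in I$, hence the first inequality.
The second holds because $\chi_i(\q)>0$ only if $R(\q,\ub_i)<\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Let $\bm\xi_1,\dots,\bm\xi_N$ be the random points.
The support function $h(\bm\theta)=\max_{\x\in\mathcal B}\ip{\bm\theta}{\x}$ is a norm.
Since $\mathcal B$ contains the Euclidean ball of radius $1/2$, we have $\|\bm\theta\|_2\le2h(\bm\theta)$.

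Fix $\bm\theta$ with $h(\bm\theta)=1$, and $\x\in\mathcal B$ with $\ip{\bm\theta}{\x}=1$.
Let $P$ be the uniform law on $\{-1,1\}^n$, and let $P_{\x}$ have density $\prod_a(1+x_a\xi_a)$ with respect to $P$.
Under $P_{\x}$, the coordinates are independent with means $x_a$.
So $\ip{\bm\theta}{\bm\xi}$ has mean $1$ and variance at most $4$.
By Cantelli's inequality, the event $E=\{\ip{\bm\theta}{\bm\xi}\ge1/2\}$ has $P_{\x}(E)\ge1/17$.
The Cauchy--Schwarz inequality gives
\[
\frac1{289}\le P_{\x}(E)^2\le P(E)\prod_a(1+x_a^2)\le P(E)\,e^D.
\]
Hence the probability that no $\bm\xi_y$ lies in $E$ is at most $\exp(-Ne^{-D}/289)$.

By the usual volume argument, the unit sphere of $h$ has a $\frac1{8\sqrt n}$-net, in the norm $h$, of size at most $(1+16\sqrt n)^n\le(17\sqrt n)^n$.
Except with the stated probability, $\max_y\ip{\bm\theta'}{\bm\xi_y}\ge1/2$ at every net point $\bm\theta'$.
For any $\bm\theta$ on the sphere and a nearest net point $\bm\theta'$,
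\[
|\ip{\bm\theta-\bm\theta'}{\bm\xi_y}|\le2\sqrt n\,h(\bm\theta-\bm\theta')\le\frac14.
\]
Thus $\max_y\ip{\bm\theta}{\bm\xi_y}\ge h(\bm\theta)/4$ for all $\bm\theta$, which is the claimed inclusion.
\end{proof}

\end{document}
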